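# The non perturbative term in the free energy of the Ising $p$-spin glass at large fixed $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ising $p$-spin glass is studied at any temperature above the critical point of the Random Energy Model, with $p$ fixed and large enough depending on the temperature. The high temperature series of the quenched free energy of $N$ spins is cut at an explicit order proportional to $N$. It is proved that the remainder is asymptotically equal to the contribution of a replica saddle point with a single block of real size $m>1$. Both the exponent and the constant are obtained. For non-integer $m$ the constant contains the factor $\pi/(m\sin\pi m)$ and a de Almeida–Thouless determinant with non-integer multiplicities. The same saddle point gives the sharp asymptotics of the probability that the partition function exceeds its mean by a fixed factor.

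## 1 Introduction

In the paramagnetic phase of the $p$-spin model the glassy states leave no trace in the limiting free energy. In the Random Energy Model (R.E.M.) they reappear in the finite size corrections, where Derrida [1] found an exponentially small term that comes from no integer moment of the partition function. Campellone [2] recovered this term from a metastable replica matrix with one block. He used the same matrix to predict the corresponding term at large finite $p$.

At finite $p$ the prediction cannot be taken literally. Let $W=Z/\mathbb EZ$. In its first temperature range the formula of [2] makes $\mathbb E\ln W$ exponentially small. But for the Hamiltonian considered there $\ln W$ has Gaussian fluctuations of order $N^{1-p/2}$ [3, 4], so that $-\mathbb E\ln W=\mathbb E[W-1-\ln W]\ge cN^{2-p}$. The metastable point can be seen only after perturbation theory has been subtracted with exponential accuracy.

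In the present work this subtraction is carried out. Let $\sum_i c_i(N)\beta^{2i}$ be the Taylor series of $\mathbb E\ln Z$ at $\beta=0$. For $0<\beta<\sqrt{2\ln2}$, for fixed $p\ge p_0(\beta)$ and for non-integer $m$, it will be proved that
$$
\mathbb E\ln Z-\sum_{i\le\lambda N}c_i(N)\beta^{2i}\ \sim\ \frac{\pi}{m\sin\pi m}\;\frac{\kappa^{m-1}\mathcal D(m)\,e^{N\phi(m)}}{\sqrt{2\pi N\phi''(m)}}\qquad(N\to\infty).
$$
Here $\lambda$ is explicit, $\phi$ is the one block action, $m$ is its minimum point, $\mathcal D$ is the fluctuation determinant of the block, and $\kappa\in\{1,2\}$ accounts for spin reversal. Integer $m$ is also treated.

To my knowledge, earlier results on this model do not reach this precision.

- The fluctuation theorems [3, 4, 5] describe the first one or two power law scales.
- Real moments of $Z$ and upper deviations have been studied at the level of exponential rates, rigorously in [6, 7, 8, 9] and with replicas in [10].
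- Contour integrals over the block size were developed further in [11, 12], mainly for the low temperature R.E.M.

Several tools are borrowed. They are Guerra's interpolation and Talagrand's cavity method [13], the restriction to a neighbourhood of a reference configuration [14], the projection on low degree polynomials [15], and the classical idea of cutting a series at its least term [16].

The paper is arranged as follows. Section 2 fixes the order of truncation from the R.E.M. Section 3 defines the metastable point and states the theorem. Section 4 computes the law of the weight of one frozen state. Section 5 shows that a single state accounts for the high degree part of $W$. Section 6 identifies everything else with the high temperature series.

## 2 The Random Energy Model

Put $\omega=\ln2$ and $t=\beta^2<2\omega$. Consider $2^N$ independent Gaussian energies of variance $N$. A block of $s$ replicas in the same configuration has weight $e^{N\phi_\infty(s)}$, where
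$$
\phi_\infty(s)=s\,\alpha_t(s),\qquad \alpha_t(s)=(s-1)\Big(\frac t2-\frac\omega s\Big).
$$
The minimum of $\phi_\infty$ is at $m_\infty=\frac12+\frac\omega t>1$ and equals $-I$, with $I=\frac t2(m_\infty-1)^2$. For $k<m_\infty<k+1$, the formula of [1, 2] reads
$$
\mathbb E\ln W-\sum_{j=2}^k\frac{(-1)^{j+1}}j\,\mathbb E(W-1)^j\ \sim\ \frac{\pi}{m_\infty\sin\pi m_\infty}\,\frac{e^{-NI}}{\sqrt{2\pi Nt}} .
\tag{1}
$$
It will serve only for comparison.

The term of order $t^n$ in $e^{N\phi_\infty(j)}$ is $2^{-N(j-1)}\big(Nt\binom j2\big)^n/n!$. Blocks of sizes $k$ and $k+1$ give equal terms at $n=\lambda_kN$, where
$$
\lambda_k=\frac{\ln 2}{\ln\frac{k+1}{k-1}}\qquad(k\ge2).
$$
One also sets $\lambda_1=1/20$. The next lemma will imply that a cut at this order keeps the blocks of size at most $k$ and discards the others. Define
$$
\mathcal E_j(x)=j\max\{\alpha_x(2),\alpha_x(j)\}+\lambda\ln(t/x).
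$$

**Lemma 1.** *Let $k\le m_\infty\le k+1$ and $\lambda=\lambda_k$. Put $x_j=\lambda_k/\binom j2$ for $2\le j\le k$, and $x_j=\omega/j$ for $j>k$. Then $x_j>t$ in the first case, $x_j<t$ in the second, and in both $\mathcal E_j(x_j)<-I$.*

*Proof.* The hypothesis means $t_{k+1}\le t\le t_k$, with $t_k=\omega/(k-\frac12)$. Hence $x_j<t$ for $j>k$. Since $j\alpha_x(j)-j\alpha_x(2)=\frac{j-2}2(jx-\omega)$, for $jx\ge\omega$ one has
$$
\mathcal E_j(x)=P_j(x)+\lambda\ln t,\qquad P_j(x)=\tbinom j2x-(j-1)\omega-\lambda\ln x .
$$
If $k=1$, this gives $\mathcal E_j(x_j)\le-\frac{j-1}2\omega+\frac1{20}\ln(2j)\le-\frac25\omega$, whereas $I\le\omega/3$.

Let $k\ge2$. The series of $\operatorname{artanh}(1/k)$ gives $\frac2k<\ln\frac{k+1}{k-1}\le\frac2k\big(1+\frac1{3(k^2-1)}\big)$. Therefore
$$
\frac k2\cdot\frac{4k-3}{4k-2}<\frac\lambda\omega<\frac k2 .
\tag{2}
$$
It follows that $\lambda/\binom k2>t_k$ and $\lambda/\binom{k+1}2<x_{k+1}<t_{k+1}$. In particular $x_j>t$ and $jx_j>\omega$ for $j\le k$.

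The function $-I-\lambda\ln t=\frac\omega2-\frac{\omega^2}{2t}-\frac t8-\lambda\ln t$ is concave in $\ln t$. Its values at the endpoints are $P_k(t_k)$ and $P_{k+1}(t_{k+1})$. It suffices to show that $P_j(x_j)$ is smaller than both.

The unique minimum of $P_j$ is at $\lambda/\binom j2$, and $\min P_{j+1}-\min P_j=\lambda\ln\frac{j+1}{j-1}-\omega$. So $P_j(x_j)\le\min P_k=\min P_{k+1}$ for $j\le k$, which settles this case.

For $j>k$, the quantity $P_j(x_j)=-\frac{j-1}2\omega+\lambda\ln(j/\omega)$ decreases in $j$ by (2). Only $j=k+1$ remains. Monotonicity gives $P_{k+1}(x_{k+1})<P_{k+1}(t_{k+1})$, and (2) gives
$$
P_k(t_k)-P_{k+1}(x_{k+1})=\lambda\ln\frac{k-\frac12}{k-1}-\frac{k\omega}{4k-2}\ \ge\ \frac{2\lambda}{4k-3}-\frac{k\omega}{4k-2}>0 .\qquad\square
$$

## 3 The Metastable Point

For $\sigma\in\{-1,1\}^N$ let
$$
H(\sigma)=N^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^NJ_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad Z=\sum_\sigma e^{\beta H(\sigma)},
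$$
with independent standard Gaussian couplings. Unlike in [2], repeated indices are included. The covariance of $\beta H$ is then exactly $N\xi(R)$, where $R(\sigma,\tau)=\sigma\cdot\tau/N$ and $\xi(r)=tr^p$. Put $\kappa=2$ for even $p$ and $\kappa=1$ for odd $p$.

Each derivative of $\ln Z$ in $\beta$ is bounded by a constant times a power of $\max|H|$. Thus $\mathbb E\ln Z$ is smooth and can be differentiated under the expectation. It is even in $\beta$, and its Taylor series at $0$ is denoted by $\sum_ic_i(N)\beta^{2i}$.

Fix a compact interval $\mathcal B\subset(0,\sqrt{2\ln2})$ of values of $\beta$. Fix also a compact interval $\mathcal I\subset(1,\infty)$ containing the corresponding values of $m_\infty$ in its interior. Constants $c,C>0$ are uniform in $\beta\in\mathcal B$, and do not depend on $p$ unless a subscript says so. First $p$, and then $N$, is taken large.

The action of one block of size $s$ and overlap $q$ is
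$$
\Phi(s,q)=\ln\mathbb E\cosh^sy-\frac s2\xi'(q)-\binom s2\big(q\xi'(q)-\xi(q)\big),
$$
where $y$ is a centred Gaussian of variance $\xi'(q)$. Write $\langle\cdot\rangle$ for the average over $y$ tilted by $\cosh^sy$. The saddle point equation in $q$ is
$$
q=\langle\tanh^2y\rangle .
\tag{3}
$$

**Lemma 2.** *For large $p$ and $s\in\mathcal I$, equation (3) has a unique solution $q(s)$ in $[1-1/p,1]$, and $1-q(s)=O(e^{-cp})$. The function $\phi(s)=\Phi(s,q(s))$ differs from $\phi_\infty$ by $O(e^{-cp})$ in $C^2(\mathcal I)$. In particular it has a unique minimum point $m=m_\infty+O(e^{-cp})$, with $\phi(m)<0<\phi''(m)$.*

*Proof.* For $y$ of variance $h$, write $\ln\mathbb E\cosh^sy=(1-s)\omega+s^2h/2+\varepsilon(s,h)$. Then
$$
e^{\varepsilon}-1=\tfrac12e^{-s^2h/2}\,\mathbb E\big[(2\cosh y)^s-2\cosh sy\big].
$$
The bracket and its first three derivatives in $s$ are bounded by $C(1+|y|)^3e^{(s-2)_+|y|}$. Derivatives of the Gaussian density in $h$ add polynomial factors. So $\varepsilon$ and its derivatives up to order three are $O(e^{-h/4})$ for large $h$. Now (3) and $\Phi$ take the form
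$$
q=1+\frac{\partial_h\varepsilon(s,\xi'(q))}{\binom s2},\qquad
\Phi=(1-s)\omega+\binom s2\big[\xi(q)+(1-q)\xi'(q)\big]+\varepsilon(s,\xi'(q)).
$$
On $[1-1/p,1]$ one has $\xi'(q)\ge cp$. The contraction principle and implicit differentiation give the claims. $\square$

At $q=q(s)$ set $\Gamma_2=1-q^2$, $\Gamma_1=q-q^2$ and $\Gamma_0=\langle\tanh^4y\rangle-q^2$. These numbers lie in $[0,2(1-q)]$. For two pairs of replicas put $\Gamma_{ab,cd}=\Gamma_{|\{a,b\}\cap\{c,d\}|}$. For integer $s\ge4$, any $\binom s2\times\binom s2$ matrix of this form has the following eigenvalues and multiplicities [17]:
$$
\begin{aligned}
\gamma_1&=\Gamma_2+2(s-2)\Gamma_1+\tbinom{s-2}2\Gamma_0,& \mu_1&=1,\\
\gamma_2&=\Gamma_2+(s-4)\Gamma_1-(s-3)\Gamma_0,& \mu_2&=s-1,\\
\gamma_3&=\Gamma_2-2\Gamma_1+\Gamma_0,& \mu_3&=s(s-3)/2 .
\end{aligned}
$$
Use the same expressions for real $s$, and define
$$
\mathcal D(s)=\prod_{l=1}^3\big(1-\xi''(q)\gamma_l\big)^{-\mu_l/2},\qquad
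\mathcal K_N=\frac{\kappa^{m-1}\mathcal D(m)\,e^{N\phi(m)}}{\sqrt{2\pi N\phi''(m)}} .
$$

**Theorem.** *For every compact interval $\mathcal B\subset(0,\sqrt{2\ln2})$ there are $p_0$ and $\eta>0$ with the following property. Fix $p\ge p_0$ and $\beta\in\mathcal B$, let $k=\lfloor m\rfloor$, and let $n=n_N$ be integers with $|n/N-\lambda_k|\le\eta$. Then, as $N\to\infty$,*
$$
\mathbb E\ln Z-\sum_{i=0}^nc_i(N)\beta^{2i}\ \sim\
\begin{cases}
\dfrac{\pi}{m\sin\pi m}\,\mathcal K_N&\text{if }m>k,\\[3mm]
\dfrac{(-1)^k}{2k}\,\kappa^{k-1}\mathcal D(k)\,e^{N\phi(k)}&\text{if }m=k .
\end{cases}
\tag{4}
$$
*Moreover, for every fixed $v>0$,*
$$
\mathbb P\big(Z>(1+v)\,\mathbb EZ\big)\ \sim\ \frac{v^{-m}}m\,\mathcal K_N .
\tag{5}
$$

The right side of (4) does not depend on $n$. The partial sums therefore have a plateau of length proportional to $N$, and this plateau misses the free energy by the contribution of the metastable point.

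## 4 The Frozen State

Let $w(\sigma)=2^{-N}e^{\beta H(\sigma)-Nt/2}$, so that $W=\sum_\sigma w(\sigma)$. The weight of the state around $\sigma$ is
$$
Y(\sigma)=\sum_{\tau\in B(\sigma)}w(\tau),\qquad B(\sigma)=\{\tau:R(\sigma,\tau)\ge1-p^{-5}\}.
$$

**Proposition 3.** *For large $p$, uniformly in $s\in\mathcal I$,*
$$
M_s:=\mathbb E\sum_\sigma w(\sigma)Y(\sigma)^{s-1}=\mathcal D(s)\,e^{N\phi(s)}\big(1+O_p(N^{-1/2})\big).
$$

*Proof.* Fix $s$, and put $q=q(s)$ and $\vartheta=\min(1,s-1)$. For any centred Gaussian field, let $w$ be its exponential, normalised to have mean $2^{-N}$. For a function $f$ of $j$ replicas define
$$
\mathcal M(f)=\mathbb E\sum_{\sigma^1}\ \sum_{\sigma^2,\dots,\sigma^j\in B(\sigma^1)}f\;w(\sigma^1)\cdots w(\sigma^j)\,Y(\sigma^1)^{s-j}.
$$
This is unchanged if $f$ is regarded as a function of more replicas. If the covariance varies at rate $\dot{\mathsf C}$, Gaussian integration by parts gives
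$$
\dot{\mathcal M}(f)=\mathcal M\Big(f\sum\nolimits^{(j)}_{ab}\dot{\mathsf C}(\sigma^a,\sigma^b)\Big),
\tag{6}
$$
where
$$
\sum\nolimits^{(j)}_{ab}z_{ab}:=\sum_{a<b\le j}z_{ab}+(s-j)\sum_{a\le j}z_{a,j+1}+\binom{s-j}2z_{j+1,j+2}.
$$
The covariance to be used is $N\xi_u(R)$, with
$$
\xi_u(r)=u\,\xi(r)+(1-u)\,\xi'(q)\,r,\qquad 0\le u\le1 .
$$
All estimates below are uniform in $u$.

*Step 1: the radius of the ball does not matter.* Let $\Upsilon_x$ be the weight of the shell $R(\sigma,\tau)=1-x$, and let $\delta_x=\xi_u(1)-\xi_u(1-x)$. For $x\ge p^{-5}/2$ the shell has at most $e^{CNx\ln p}$ points. Tilting by $w(\sigma)$ multiplies $\Upsilon_x$ by $e^{N\xi_u(1-x)}$. It follows that
$$
\mathbb E\,w(\sigma)\Upsilon_x^{s-1}\le\mathbb E\,w(\sigma)^s\,\exp\big(N(s-1)[Cx\ln p-\vartheta\delta_x]\big).
$$
For $s\ge2$ this is Minkowski's inequality. For $s<2$ it is Jensen's inequality conditionally on the field at $\sigma$, because the conditional mean of the field on the shell has variance
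$$
N\xi_u(1-x)^2/\xi_u(1)\ge N\big(\xi_u(1)-2\delta_x\big).
$$

One has $\delta_x\ge c\sqrt p\,x$ for $x\le p^{-1/2}$, and for all $x\le2$ if $u=0$. Let $Y'(\sigma)$ be the total weight of the shells in this range with $x\ge p^{-5}/2$. Since $Y(\sigma)\ge w(\sigma)$, one gets $\mathbb E\sum wY'^{\,s-1}\le e^{-c_pN}\mathcal M(1)$. Hölder's inequality then gives
$$
\mathbb E\sum_\sigma w\,Y'^{\,\vartheta}(Y+Y')^{s-1-\vartheta}\le e^{-c_pN}\mathcal M(1).
\tag{7}
$$
Hence modifying the ball within these shells changes $\mathcal M(f)$ by $O(e^{-c_pN})\mathcal M(1)$, for bounded $f$ of a bounded number of replicas. Such errors will be dropped.

*Step 2: the cavity equation.* Put
$$
x_{ab}=R_{ab}-q,\quad \epsilon_{ab}=\sigma^a_N\sigma^b_N,\quad R^-_{ab}=R_{ab}-\epsilon_{ab}/N,\quad x^-_{ab}=R^-_{ab}-q .
$$
By Step 1 one may use either the original ball, which is symmetric in the sites, or the ball $R^-\ge1-p^{-5}$, which ignores the last site. With the second choice $|x^-_{ab}|\le2p^{-5}$ for all replicas.

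Let $\mathcal M^v$ correspond to this second ball and to the covariance
$$
vN\xi_u(R)+(1-v)\big[N\xi_u(R^-)+\xi'(q)\epsilon\big].
$$
Put $\nu_v=\mathcal M^v/\mathcal M^1(1)$ and $\nu=\nu_1$. Since $\xi_u'(q)=\xi'(q)$, the derivative of the covariance in $v$ is
$$
\dot{\mathsf C}_{ab}=u\xi''(q)\,\epsilon_{ab}x^-_{ab}+O\big(p^3(x^-_{ab})^2\big)+O_p(1/N).
$$
It is uniformly small. By (6), $\nu_v(f)\le2\nu(f)$ for $f\ge0$ depending on a bounded number of replicas.

At $v=0$ the last spins are independent of the others. Given $y$, drawn from $\langle\cdot\rangle$, they are independent with mean $\tanh y$. By (3), the $\epsilon_{ab}$ then have mean $q$ and covariance $\Gamma$.

Let $f$ depend on the first $N-1$ spins of five replicas, and let $a,b\le5$. Expand in $v$ with a second order remainder, and use (6) once more to return from $\nu_0$ to $\nu$. This gives
$$
\begin{aligned}
\nu\big((\epsilon_{ab}-q)f\big)={}&u\xi''(q)\sum\nolimits^{(5)}_{cd}\Gamma_{ab,cd}\,\nu(x^-_{cd}f)\\
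&+O(p^4)\max_{cd}\nu\big((x^-_{cd})^2|f|\big)+O_p(1/N)\,\nu(|f|).
\end{aligned}
\tag{8}
$$

*Step 3: the overlap fluctuations.* Let $\chi^4=N^{-2}+\max_{ab}\nu(x_{ab}^4)$. By symmetry between sites, $\nu(x_{ab}^4)=\nu((\epsilon_{ab}-q)x_{ab}^3)$. Applying (8) to $f=(x^-_{ab})^3$, and using $|x^-|\le2p^{-5}$, one finds
$$
\chi^4\le C\big(p^2(1-q)+p^{-1}\big)\chi^4+C_p\chi^2/N .
$$
Thus $\chi^2=O_p(1/N)$ for large $p$.

Next put $G_{ab,a'b'}=N\nu(x_{ab}x_{a'b'})$. Site symmetry gives
$$
G_{ab,a'b'}=\nu\big((\epsilon_{ab}-q)\epsilon_{a'b'}\big)+N\nu\big((\epsilon_{ab}-q)x^-_{a'b'}\big).
$$
The first term is $\Gamma_{ab,a'b'}+O_p(\chi)$ by (6). Applying (8) to the second yields
$$
G=\Gamma+u\xi''(q)\,\Gamma*G+O_p(N^{-1/2}),\qquad(\Gamma*G)_{ab,a'b'}=\sum\nolimits^{(5)}_{cd}\Gamma_{ab,cd}G_{cd,a'b'} .
$$
These arrays are invariant under permutations fixing the index $1$, so they are determined by their entries with indices at most $5$. The map $G\mapsto\Gamma*G$ has supremum norm $O(1-q)$, and the equation is solved by its Neumann series.

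For integer $s\ge7$ the operation $*$ is the product of $\binom s2\times\binom s2$ matrices. Hence
$$
\tbinom s2(\Gamma^{*i})_{ab,ab}=\sum_l\mu_l\gamma_l^i .
$$
Both sides are polynomials in $s,\Gamma_0,\Gamma_1,\Gamma_2$, so the identity holds for real $s$. Therefore
$$
\binom s2N\nu(x_{ab}^2)=\sum_l\frac{\mu_l\gamma_l}{1-u\xi''(q)\gamma_l}+O_p(N^{-1/2}).
\tag{9}
$$

*Step 4: integration in $u$.* Apply (6) with $j=1$ and expand $\xi(R)-\xi'(q)R$ around $q$. The cubic remainder contributes $O_p(N\chi^3)$, and (9) gives
$$
\frac{d}{du}\ln\mathcal M(1)=-N\binom s2\big(q\xi'(q)-\xi(q)\big)+\frac12\sum_l\frac{\mu_l\,\xi''(q)\gamma_l}{1-u\xi''(q)\gamma_l}+O_p(N^{-1/2}).
$$
At $u=0$, Step 1 allows the ball to be replaced by the whole cube. The spins are then independent and $\mathcal M(1)=\big(e^{-s\xi'(q)/2}\,\mathbb E\cosh^sy\big)^N$. Integration from $0$ to $1$ ends the proof. $\square$

The moments can now be turned into a local limit theorem. Fix $\sigma$, write $L=\ln Y(\sigma)$, and let $\tilde{\mathbb P}$ be the law of the disorder tilted by $w(\sigma)Y(\sigma)^{m-1}$.

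**Proposition 4.** *Let $p$ be large. Under $\tilde{\mathbb P}$, the variable $L/\sqrt N$ converges in law to a centred Gaussian of variance $\phi''(m)$. If $\int_0^\infty|\psi(v)|v^{-m}dv<\infty$, then*
$$
\mathbb E\sum_\sigma w(\sigma)\,\psi\big(\kappa Y(\sigma)\big)=\mathcal K_N\Big(\int_0^\infty\psi(v)v^{-m}dv+o(1)\Big).
\tag{10}
$$

*Proof.* One has $\tilde{\mathbb E}e^{zL/\sqrt N}=M_{m+z/\sqrt N}/M_m$. Since $\phi'(m)=0$, the first claim follows from Proposition 3.

Write $\beta H(\tau)=R(\sigma,\tau)^p\zeta+H^\perp(\tau)$, where $\zeta=\beta H(\sigma)$ is independent of $H^\perp$. The derivatives $L'$ and $L''$ in $\zeta$ are the mean and the variance of $R^p$ under the Gibbs measure on $B(\sigma)$. So $\frac12\le L'\le1$ and $0\le L''\le1$.

Under $\tilde{\mathbb P}$, the conditional density of $\zeta$ has logarithmic derivative $-\Theta$, where
$$
\Theta=\frac\zeta{Nt}-1-(m-1)L' .
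$$
Integration by parts gives $\tilde{\mathbb E}\Theta^2+(m-1)\tilde{\mathbb E}L''=1/(Nt)$. For any smooth compactly supported $f$ it also gives
$$
\big|\tilde{\mathbb E}f'(L)\big|=\Big|\tilde{\mathbb E}\Big[f(L)\Big(\frac\Theta{L'}+\frac{L''}{L'^2}\Big)\Big]\Big|\le\frac C{\sqrt N}\big(\tilde{\mathbb E}f(L)^2\big)^{1/2}.
$$
Hence $L/\sqrt N$ has a density $\rho_N$ with $\int\rho_N'^{\,2}/\rho_N\le C$. These densities are uniformly bounded and equicontinuous, so they converge locally uniformly to the Gaussian density. The left side of (10) equals
$$
\frac{M_m}{\sqrt N}\int\psi(\kappa e^x)\,e^{(1-m)x}\rho_N(x/\sqrt N)\,dx,
$$
and dominated convergence concludes. $\square$

## 5 The $p$-Spin Model

The remaining errors will be controlled by comparison with the R.E.M. Write $x\preceq y$ if, for each $\delta>0$, one has $x\le e^{\delta N}y$ for all $p\ge p(\delta)$ and all large $N$. The thresholds may depend on fixed exponents, but not on $\beta\in\mathcal B$ or on the function $f$ below.

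A quantity is called *negligible* if its modulus is $\preceq e^{-N(I+c)}$ for some $c>0$ independent of $p$. By Lemma 2, it is then exponentially smaller than $\mathcal K_N$ for large $p$.

Let $X_\sigma=H(\sigma)/\sqrt N$. For a function $f$ of a standard Gaussian variable put
$$
Sf=\sum_\sigma f(X_\sigma),\qquad|f|_r=2^{N/r}\|f\|_r .
$$
Call $f$ *rare* if it vanishes outside a set of Gaussian measure at most $2^{-N}$. In that case $|f|_r$ is nondecreasing in $r>0$.

Let $\Pi$ be the orthogonal projection on polynomials of degree at most
$$
D=\lfloor p^{-1/4}N\rfloor .
$$
The hypercontractive inequality [18] states that $\|P\|_r\le(r-1)^{d/2}\|P\|_2$ for $r\ge2$ and any polynomial $P$ of degree at most $d$ in Gaussian variables. Together with its dual, it gives
$$
\|\Pi f\|_{r'}\preceq\|f\|_r\qquad(1<r,r'<\infty).
\tag{11}
$$
The next lemma takes the place of Rosenthal's inequality for independent sums.

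**Lemma 5.** *Let $Q\ge2$ be a fixed even integer and let $1<s<s'$.*

1. *$\|Sf\|_Q\preceq|f|_1+|f|_{2Q}$ and $\|S(1-\Pi)f\|_Q\preceq|f|_2+|f|_{2Q}$.*
2. *If $f$ is rare, then $\|Sf\|_s\preceq|f|_{s'}$ and $\|S\Pi f\|_Q\preceq|f|_s$.*
3. *If $s\ge2$, then $\|S(1-\Pi)f\|_s\preceq|f|_2+|f|_{s'}$.*

*Proof.* (1) Expand the $Q$-th moment as a sum over $\sigma^1,\dots,\sigma^Q$. Join two replicas when $|R_{ab}|\ge1-p^{-1/2}$, and call the connected components groups. Each configuration is joined to $\preceq1$ configurations, so the number of tuples with $l$ groups is $\preceq2^{Nl}$.

In a group of size $i$ use $\prod_a|f(X_{\sigma^a})|\le\sum_a|f(X_{\sigma^a})|^i$. This leaves one representative in each group, and their correlations are at most $e^{-\sqrt p}$ in modulus. Fix $r\in(1,2]$. For large $p$ their joint density is at most $C\prod_a e^{-x_a^2/(2\sqrt r)}$. Hölder's inequality in each variable then gives
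$$
\mathbb E\prod_a|F_a(X_{\sigma^a})|\le C_r\prod_a\|F_a\|_r .
\tag{12}
$$
A partition into groups thus contributes $\preceq\prod_{\rm groups}2^{N(1-1/r)}|f|_{ir}^{\,i}$. Since $1\le ir\le2Q$ and $r$ is arbitrarily close to $1$, the first bound follows.

For the second bound one may assume $\Pi f=0$, by (11). Partitions without singletons are treated as above, now with $ir\ge2$. Suppose that replica $1$ is a singleton. Put $e_a=\sigma^a/\sqrt N$ and $h=\lfloor p/Q\rfloor$. The tensor
$$
\bigotimes_{a=2}^Q\big(e_1^{\otimes h}-R_{1a}^h\,e_a^{\otimes h}\big)\otimes e_1^{\otimes(p-(Q-1)h)}
$$
is orthogonal to every $e_a^{\otimes p}$ with $a\ge2$. Its distance from $e_1^{\otimes p}$ is at most $\theta=Ce^{-\sqrt p/Q}$. So the projection of $X_{\sigma^1}$ on the span of the other variables has norm at most $\theta$.

Conditioning on those variables keeps the Hermite components of $f(X_{\sigma^1})$ orthogonal, and multiplies the norm of the component of degree $d$ by at most $\theta^d$. By the Cauchy–Schwarz inequality the tuple contributes at most $\theta^D\|f\|_{2Q}^Q$. Finally $2^{NQ}\theta^D\le1$ for large $p$.

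(2) Let $\mathcal N$ be the number of $\sigma$ with $f(X_\sigma)\ne0$. By (1), every fixed moment of $\mathcal N$ is $\preceq1$. The first bound follows from $|Sf|\le\mathcal N\,(S|f|^{s'})^{1/s'}$ and Hölder's inequality. For the second, (11) gives
$$
\|S\Pi f\|_Q\preceq2^N\|f\|_r\le2^{N(1-1/r)}|f|_s
$$
for every $r\in(1,s]$.

(3) Split $f$ at the level $|f|_{s'}$. The part above this level is rare by Markov's inequality, so (2) applies to it. To the bounded part apply (1) with $Q\ge s$. $\square$

Write $w(\sigma)=\mathsf w(X_\sigma)$, where $\mathsf w(x)=2^{-N}e^{\beta\sqrt Nx-Nt/2}$. Then $|\mathsf w|_r=e^{N\alpha_t(r)}$. The basic decomposition is
$$
W=A+V,\qquad A=S\Pi\mathsf w,\qquad V=S(1-\Pi)\mathsf w .
$$
Split $\mathsf w=\mathsf w_-+\mathsf w_+$, where $\mathsf w_+$ is the restriction to $x>\sqrt{2\omega N}$. This function is rare. Put
$$
U=S\mathsf w_+\ge0,\qquad\Delta=V-U=S(1-\Pi)\mathsf w_--S\Pi\mathsf w_+ .
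$$

The function $\alpha_t$ decreases up to $s_c=\sqrt{2\omega/t}\in(1,m_\infty)$ and increases afterwards. It satisfies $\alpha_t(2)=\alpha_t(s_c^2/2)$, and $s_c^2/2=m_\infty-\frac12$. Define
$$
a_0=e^{N\alpha_t(m_\infty)},\qquad a_1=e^{N\alpha_t(\max\{s_c,\;s_c^2/2\})} .
$$
Then $a_0\le1$, $a_0^m\preceq e^{-NI}$ and $a_1\le e^{-cN}a_0$.

The value of $\mathsf w$ at the splitting point equals $|\mathsf w|_{s_c}$, so $|\mathsf w_-|_r\le|\mathsf w|_{s_c}$ for $r\ge s_c$. For $2\le r\le s_c$ one has $|\mathsf w_-|_r\le|\mathsf w|_2$. Hence
$$
|\mathsf w_-|_r\le a_1\quad(r\ge\min\{2,s_c\}),\qquad|\mathsf w_+|_r\le a_1\quad(r\le s_c).
\tag{13}
$$
By Lemma 5 and the continuity of $\alpha_t$, for every fixed $Q$,
$$
\|\Delta\|_Q\preceq a_1,\qquad\|U\|_m\preceq a_0 .
\tag{14}
$$

**Proposition 6.** *For large $p$ the following holds. If $g\in C^1(\mathbb R)$, $g(0)=0$ and $|g'(v)|\le C_g|v|^{m-1}$, then with $\psi(v)=g(v)/v$,*
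$$
\mathbb E\,g(V)=\mathbb E\sum_\sigma w(\sigma)\,\psi\big(\kappa Y(\sigma)\big)+O_p\big(C_g\,e^{-c_pN}\mathcal K_N\big).
$$

*Proof.* Take $C_g=1$ and $\vartheta=\min(1,m-1)$. First,
$$
\mathbb E|g(V)-g(U)|\le\|\Delta\|_m\big(\|U\|_m+\|\Delta\|_m\big)^{m-1},
$$
which is negligible by (14). Next, $g(U)=\sum_\sigma\mathsf w_+(X_\sigma)\psi(U)$. For $v,v'\ge0$ one has $|\psi(v)|\le v^{m-1}$ and
$$
|\psi(v)-\psi(v')|\le C|v-v'|^\vartheta(v+v')^{m-1-\vartheta}.
\tag{15}
$$

Write $\tau\sim\sigma$ if $R(\sigma,\tau)^p\ge(1-p^{-1/2})^p$, and let $Y^*(\sigma)=\sum_{\tau\sim\sigma}w(\tau)$. There are $\preceq1$ such $\tau$. For $f,\tilde f\ge0$, the inequalities of Hölder and Minkowski therefore give
$$
\mathbb E\sum_\sigma f(X_\sigma)\Big(\sum_{\tau\sim\sigma}\tilde f(X_\tau)\Big)^{m-1}\preceq|f|_m|\tilde f|_m^{m-1}.
\tag{16}
$$
For $f,\tilde f\le\mathsf w$ this is $\preceq e^{-NI}$. By (13) it is negligible if one of the two functions is $\mathsf w_-$.

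Now consider $U^{\rm far}(\sigma)=\sum_{\tau\not\sim\sigma}\mathsf w_+(X_\tau)$. The claim is that
$$
\mathbb E\sum_\sigma\mathsf w_+(X_\sigma)\,U^{\rm far}(\sigma)^{m-1}\quad\text{is negligible.}
\tag{17}
$$
Let $\mathcal N$ count the nonzero terms of $U$, and fix a small $\delta>0$. The event $\mathcal N>e^{\delta N}$ has probability $\preceq e^{-Q\delta N}$ for every $Q$. Since $\|U\|_{2m}\le e^{CN}$, its contribution is negligible. On the complement,
$$
U^{\rm far}(\sigma)^{m-1}\le e^{(m-1)\delta N}\sum_{\tau\not\sim\sigma}\mathsf w_+(X_\tau)^{m-1}.
$$
As $\mathsf w_+$ is nondecreasing, $\mathbb E\,\mathsf w_+(X_\sigma)\mathsf w_+(X_\tau)^{m-1}$ increases with the correlation. One may thus replace the correlation by $e^{-\sqrt p}$ and apply (12). The sum over pairs is at most
$$
C_r2^{2N(1-1/r)}|\mathsf w_+|_r\,|\mathsf w_+|_{r(m-1)}^{m-1}.
$$
Letting $r\downarrow1$ shows that it is $\preceq a_1a_0^{m-1}$. For small $\delta$ this proves (17).

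One has $|U-Y^*(\sigma)|\le U^{\rm far}(\sigma)+\sum_{\tau\sim\sigma}\mathsf w_-(X_\tau)$. Apply (15), and then Hölder's inequality for the measure $\mathbb E\sum_\sigma\mathsf w_+(X_\sigma)$. By (14), (16) and (17), replacing $\psi(U)$ by $\psi(Y^*(\sigma))$ has a negligible cost. By (16), so does replacing the outer factor $\mathsf w_+$ by $\mathsf w$.

Finally $0\le Y^*-\kappa Y\le\kappa Y'$. Inequalities (15) and (7), with $u=1$ and $s=m$, allow $Y^*$ to be replaced by $\kappa Y$. $\square$

## 6 The High Temperature Series

The theorem can now be proved. Throughout, $k=\lfloor m\rfloor$, $\lambda=n/N$ and $\eta\le1/40$.

### 6.1 The expansion

Let $W(z)$ be the normalised partition function at inverse temperature $z\beta$. In terms of the monic Hermite polynomials $\mathrm{He}_d$,
$$
W(z)=\sum_{d\ge0}W_dz^d,\qquad W_d=S\mathsf w_d,\qquad\mathsf w_d=2^{-N}\frac{(Nt)^{d/2}}{d!}\,\mathrm{He}_d .
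$$
Let $A(z)$ and $V(z)$ collect the terms with $d\le D$ and $d>D$. Then $A(1)=A$ and $V(1)=V$.

Denote by $\mathbb E_0$ the average over two independent uniform configurations. One has $\mathbb EW_d^2=(Nt)^d\,\mathbb E_0R^{pd}/d!$, so for $r\ge2$ hypercontractivity gives
$$
\|W_d\|_r^2\le(reNt/d)^d\;\mathbb E_0|R|^{pd}.
\tag{18}
$$
For $p\ge6$ one has $\mathbb E_0|R|^{pd}\le\mathbb E_0R^{6d}\le(6d/N)^{3d}$. Thus, for fixed $K\ge2$ and $1\le d\le D$,
$$
\mathbb E|W_d|^{KN/d}\le(CKd/N)^{KN/2}.
\tag{19}
$$
Put $\Lambda=\max_{1\le d\le D}|W_d|^{1/d}$. Summing (19) over $d$ shows that, for every fixed $K$ and large $p$,
$$
\|\Lambda\|_{KN}\le1/K .
\tag{20}
$$

For the high degrees put $\mathcal V(r)=\sum_{d>D}r^d|W_d|$. Lemma 5(3) applies to each $\mathsf w_d$, uniformly in $d>D$. Moreover, for $s\ge2$,
$$
|\mathsf w_d|_s\le2^{-N(1-1/s)}\frac{((s-1)Nt)^{d/2}}{\sqrt{d!}},\qquad\sum_d\frac{x^{d/2}}{\sqrt{d!}}\le\sqrt{1+x}\;e^{(1+x)/2}.
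$$
The second bound is the Cauchy–Schwarz inequality with weights $(x/(1+x))^d$. Letting $s'\downarrow s$ in the lemma one obtains, for $s\ge2$ and $x=r^2t$ fixed,
$$
\|\mathcal V(r)\|_s\preceq\exp\big(N\max\{\alpha_x(2),\alpha_x(s)\}\big).
\tag{21}
$$

As power series in $z$,
$$
\ln W(z)=\sum_{j\ge0}B_j(z)V(z)^j,\qquad B_0=\ln A(z),\qquad B_j=\frac{(-1)^{j+1}}{j\,A(z)^j}\quad(j\ge1).
$$
On the disc $|z|\le1/(4\Lambda)$ one has $|A(z)-1|\le\frac13$. By Cauchy's estimate, the coefficients of $B_j$ satisfy
$$
|B_{j,\ell}|\le2^j(4\Lambda)^\ell .
\tag{22}
$$
Define
$$
T_j=\sum_{\substack{\ell\ge0,\ d_1,\dots,d_j>D\\ \ell+d_1+\dots+d_j\le2n}}B_{j,\ell}\,W_{d_1}\cdots W_{d_j}.
$$
Since $\ln\mathbb EZ$ is quadratic in $\beta$, the left side of (4) equals $\mathbb E\ln W-\sum_j\mathbb ET_j$.

Let $\Omega=\{\Lambda\le\Lambda_0,\ |\Delta|\le\frac14\}$, where $\Lambda_0\le\frac18$ is a small constant independent of $p$. By (14) and (20), $\mathbb P(\Omega^c)\preceq e^{-KN}$ for every fixed $K$. So $\Omega^c$ contributes negligibly to the mean of any variable whose $L^2$ norm is at most $e^{CN}$. This applies to $\ln W$ and, by (20)–(22), to each fixed $T_j$ and each fixed power of $V$.

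On $\Omega$ one has $|A-1|\le\frac13$ and $V\ge-\frac14$, and
$$
\ln W=\sum_{j=0}^kB_j(1)V^j+g_k(V/A),\qquad g_k(v)=\int_0^v\frac{(-x)^k}{1+x}\,dx .
\tag{23}
$$

### 6.2 The blocks of integer size

It will be shown that the truncated series cancels the sum in (23), up to negligible terms.

*Large $j$.* Only $j\le2n/D$ occur, so for fixed $p$ the total number of terms in the $T_j$ is polynomial in $N$. Splitting at $|R|=1-p^{-1/2}$ shows that $\mathbb E_0|R|^{pD}\preceq2^{-N}$. For $D<d\le2n$, (18) then gives
$$
\|W_d\|_{4n/d}\le(CN/d)^de^{-N/4}\le j^de^{CN/j}e^{-N/4}.
$$
Also $\|B_{j,\ell}\|_2\le2^j$ for $\ell\le2n$, by (20) and (22). By Hölder's inequality, each term of $T_j$ has mean modulus at most $2^jj^{2n}e^{CN-jN/4}$. There is therefore a $j_0>k$, independent of $p$, such that $\sum_{j\ge j_0}\mathbb E|T_j|$ is negligible.

Finitely many pairs $(k,j)$ remain, and $m-m_\infty\to0$ as $p\to\infty$. For small $\eta$ and large $p$, the strict inequalities of Lemma 1 thus hold with a uniform margin for all $2\le j<j_0$. Put $r_j=\sqrt{x_j/t}$.

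*The case $k<j<j_0$.* Here $r_j<1$, so
$$
|T_j|\le2^jr_j^{-2n}\,\mathcal V(r_j)^j\sum_{\ell\le2n}(4\Lambda)^\ell .
$$
By (20), every fixed norm of the last sum is at most $2n+1$. Hölder's inequality and (21), with $s\downarrow j$, give $\mathbb E|T_j|\preceq e^{N\mathcal E_j(x_j)}$. This is negligible.

*The case $2\le j\le k$.* Here $r_j>1$, and $\Lambda_0$ is chosen so that $8\Lambda_0r_j\le1$. The difference $B_j(1)V^j-T_j$ consists of the terms of total order above $2n$. On $\Omega$,
$$
|B_j(1)V^j-T_j|\le2^{j+1}r_j^{-2n}\,\mathcal V(r_j)^j .
$$
The mean of the right side is again $\preceq e^{N\mathcal E_j(x_j)}$.

*The case $j=1$.* On $\Omega$, the terms of $B_1(1)V-T_1$ with $\ell>n$ add up to at most $C(4\Lambda_0)^n\mathcal V(1)$ in modulus. For small $\Lambda_0$ this has negligible mean.

The other terms are $B_{1,\ell}W_d$ with $\ell\le n$ and $d>2n-\ell\ge\ell$. They have mean zero, because $B_{1,\ell}$ is a polynomial of degree at most $\ell$ in the couplings, and $W_d$ is orthogonal to all such polynomials. Their sum has $L^2$ norm at most $e^{CN}$, so its mean on $\Omega$ is negligible.

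*The case $j=0$.* On $\Omega$ one has $|B_0(1)-T_0|\le2(4\Lambda_0)^{2n}$, which is negligible for small $\Lambda_0$.

Altogether,
$$
\mathbb E\ln Z-\sum_{i=0}^nc_i(N)\beta^{2i}=\mathbb E\big[g_k(V/A);\Omega\big]+\text{negligible terms}.
\tag{24}
$$

### 6.3 The block of real size

Modify $g_k$ by continuing it linearly below $-\frac12$, and put $\bar g(v)=|v|^{k+1}/(1+|v|)$. Since $k\le m<k+1$, Proposition 6 applies to both functions.

If $m>k$, formula (10) applies as well. An integration by parts gives
$$
\int_0^\infty\frac{g_k(v)}{v^{m+1}}\,dv=\frac{(-1)^k}m\int_0^\infty\frac{v^{k-m}}{1+v}\,dv=\frac\pi{m\sin\pi m}.
$$

If $m=k$, the main term in Proposition 6 equals
$$
\kappa^{k-1}M_k\,\tilde{\mathbb E}\big[g_k(\kappa Y)/(\kappa Y)^k\big].
$$
The function $g_k(v)/v^k$ is bounded on $(0,\infty)$. It tends to $0$ at $0$ and to $(-1)^k/k$ at infinity. By the Gaussian limit in Proposition 4, the expectation tends to $(-1)^k/(2k)$.

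In both cases $\mathbb Eg_k(V)$ is asymptotic to the right side of (4). The same argument shows that $\mathbb E\bar g(V)$ is of the same order.

It remains to remove $A$. Fix $\delta>0$. On $\Omega$, the terms of $A$ with $d>d_0$ add up to at most $4^{-d_0}$. For each fixed $d\ge1$, (19) shows that $|W_d|$ exceeds a fixed positive number only with superexponentially small probability. Hence
$$
\frac1N\ln\mathbb P\big(|A-1|>\delta,\ \Omega\big)\longrightarrow-\infty .
\tag{25}
$$
On $\Omega$ one has $|g_k(V/A)-g_k(V)|\le C|A-1|\,\bar g(V)$. By (25) and the Cauchy–Schwarz inequality, the mean of this on $\Omega$ is at most $C\delta\,\mathbb E\bar g(V)+o(\mathcal K_N)$. Since $\delta$ is arbitrary, (24) gives (4).

For (5), place the indicator of $(v,\infty)$ between smooth functions that vanish on a half line containing a neighbourhood of $0$ and equal $1$ at large arguments. Propositions 6 and 4 give
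$$
\mathbb P(V>v)\sim\mathcal K_N\int_v^\infty x^{-m-1}dx .
$$
Since $W-1=V+(A-1)$, estimate (25) and the bound on $\mathbb P(\Omega^c)$ transfer this to $W-1$. The theorem is proved. $\square$

## 7 Conclusion

For large fixed $p$, the one block saddle point of [2] is present in the quenched free energy. It is the remainder of the high temperature series cut at order $\lambda_kN$. Compared with the R.E.M. formula (1), the finite sum of moments is replaced by the truncated series, and the last term acquires the factor $\kappa^{m-1}\mathcal D(m)$.

The ingredients of the replica calculation also receive a probabilistic meaning. The action $\phi(m)$ is the exponential rate for the appearance of one state as heavy as the whole paramagnet. The block size $m$ is the Pareto exponent of the weight of that state. The factor $\pi/(m\sin\pi m)$ is the Mellin transform of the logarithm, once its first $k$ Taylor terms are removed.

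The threshold $p_0$ is not explicit and depends on the interval $\mathcal B$. The proof does not cover small $p$, nor, at fixed $p$, the immediate neighbourhood of the transition or the limit of infinite temperature. The Potts glass, also considered in [2], is not treated here.
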